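# Limits of PAC-Bayes Bounds for Hypergraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Arce and Tong proved PAC-Bayes margin bounds for hypergraph neural networks. For a fixed architecture and fixed hypergraph statistics, their complexity term is $\kappa^2$, where $\kappa$ is the product of the spectral norms divided by the margin. We determine how far a better prior and posterior can lower this term when the inputs share $N$ nodes with one-hot features and differ only in their hyperedges. For UniGCN, AllDeepSets and M-IGN, in the range $N\lesssim\kappa^2$ where the margin is attainable, the answer is $N^{1-2/q}\min\{\kappa,N\}^{2/q}$ up to a logarithmic factor. Here $q$ is the size of the largest receptive field. The worst case over $N$ is $\kappa^{2-2/q}$, so hypergraph structure enters the exponent. We also show that the optimal PAC-Bayes bound overestimates the true sample complexity for every $q$. For $q=2$ the gap is exponential: $O(\log N)$ samples give uniform convergence, while PAC-Bayes needs $\Omega(N^{1/2})$. It still needs $\Omega(N^{1/4})$ when the learner is arbitrary and the prior knows the data distribution.

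## 1 Introduction

Many higher-order datasets record how one population is grouped on different occasions. The same users form different discussion groups, and the same pages occur in different browsing sessions. Each example is then a hypergraph on a fixed node set, and a node is described only by its identity. A hypergraph neural network (HyperGNN) handles such data by learning one embedding per node.

Wang, Arce and Tong [1] studied HyperGNN classifiers through the PAC-Bayes framework. Once the width, depth and hypergraph statistics are fixed, their bounds for UniGCN, AllDeepSets and M-IGN give a generalization gap of $\tilde O(\sqrt{\kappa^2/m})$ on $m$ samples. If high-dimensional features may vary freely, the term $\kappa^2$ is necessary, because the models contain linear classifiers. That example makes no use of the hyperedges. It says nothing about how many samples it takes to learn from structure, or whether PAC-Bayes can find that number.

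In this paper, we fix the features and let only the hyperedges vary. Let $q$ be the largest number of nodes on which one hidden unit depends, and put

$$\mathcal K=N^{1-2/q}\min\{\kappa,N\}^{2/q}.$$

Our contributions are the following.

- We construct a prior that lowers the complexity term to $\mathcal K$, up to logarithms (Theorem 1). We prove that no prior and posterior can go below $\Omega(\mathcal K)$, even if they range over arbitrary classifiers (Theorem 2).
- We show that a prior tailored to the data distribution still incurs a divergence of order $\mathcal K/m$. This holds for every learning algorithm and with high probability (Theorem 3).
- For $N\asymp\kappa^2$, we prove a Rademacher bound with complexity $N^{1-1/\lceil q/2\rceil}\log N$ (Theorem 4). This is polynomially smaller than $\mathcal K$ for every $q$, and exponentially smaller for $q=2$.

**Organization.** Sec 2 reviews earlier work and Sec 3 fixes the setting. Sec 4 states the results, and Sec 5 discusses their scope. Complete proofs are in the appendix.

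## 2 Related Works

**Generalization of GNNs and HyperGNNs.** The analysis of [1] builds on spectrally normalized PAC-Bayes bounds for feedforward networks [2] and graph networks [3, 4]. Lower bounds are known for the VC dimension of graph networks [5] and for norm-bounded feedforward networks [6]. These measure the capacity of a class, so they cannot show that PAC-Bayes overestimates it.

**Limitations of PAC-Bayes.** Livni and Moran [7] showed that PAC-Bayes cannot explain the learnability of thresholds, even with distribution-dependent priors. Their Ramsey argument needs a domain of tower size in $m$, and hence an extremely small margin. Polynomial information lower bounds are known in convex optimization [8] and for particular families of classification distributions [9, 10]. To our knowledge, a polynomial lower bound for all learners was not known for a Lipschitz margin class that has distribution-free uniform convergence from logarithmically many samples.

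**Techniques.** Feldman and Xiao [11] related priors over classifiers to one-way communication. Our hard inputs encode the Boolean hidden matching problem of Gavinsky et al. [12] and its hypergraph extension by Verbin and Yu [13]. Lemma 3 is a noisy Gaussian version of their Fourier argument. Making each sample a noisy copy of a hidden Gaussian vector, to obtain a $1/m$ trade-off, is an idea of Feldman, Kornowski and Lyu [10]. They bound mutual information, which is an average, whereas ruling out PAC-Bayes requires a bound that holds with high probability. Our prior uses the subsampling idea of Katz and Trevisan [14]. Theorem 4 rests on an inequality of Briët and Gopi [15], and its case $q=2$ parallels Aaronson's theorem on learning quantum states [16].

## 3 Preliminaries

### 3.1 Hypergraphs

Fix integers $D,R\ge1$ and $M\ge2$. A hypergraph $\mathcal G=(\mathcal V,\mathcal E)$ is *admissible* if every hyperedge has between $1$ and $M$ nodes, every node lies in between $1$ and $R$ hyperedges, and every node has at most $D$ neighbors. Let $\mathcal A_N$ be the set of admissible hypergraphs on $[N]$, where $N\ge2$. The node feature matrix is $\mathbf I_N$, and hyperedge features are zero.

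### 3.2 Models

With two classes, we work with the difference $f$ of the two logits. The three models have the common form

$$H^{(0)}=\mathbf I_N,\qquad H^{(l)}=\mathrm{ReLU}\big(\mathbf A_lH^{(l-1)}\mathbf W_l\big)\quad(l\in[T]),\qquad f(\mathcal G)=\frac1Z\,\mathbf a^{\top}H^{(T)}\mathbf v,$$

where $\mathbf A_l$, $\mathbf a$ and $Z$ depend only on $\mathcal G$. With $L$ propagation steps, the models of [1] are as follows.

- **UniGCN.** Let $\mathbf E[u,u']=\sum_{e\ni u,u'}d_e^{-1/2}$, where $d_e$ is the mean of $\deg+1$ over $e$ and $\deg$ counts neighbors. Let $\mathbf J[u,u']=(\deg u'+1)^{-1/2}$ for neighbors $u,u'$, and $0$ otherwise. Then $T=L$, $\mathbf A_1=\mathbf E$, $\mathbf A_l=\mathbf E\mathbf J$ for $l>1$, $\mathbf a^\top=\mathbf 1^\top\mathbf J$ and $Z=N$.
- **AllDeepSets.** Here $T=4L$ and hidden rows are indexed by $\mathcal V\cup\mathcal E$. A step applies the identity, node-to-hyperedge summation, the identity, and hyperedge-to-node summation. Both summations keep a self term, and $\mathbf A_1$ appends the zero hyperedge rows. Also $\mathbf a=\mathbf 1$ and $Z=N+|\mathcal E|$.
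- **M-IGN.** Here $T=L+2$ and $\mathbf A_1$ sums nodes into hyperedges. Later matrices are the intersection matrix of the hyperedges plus a fixed nonnegative multiple of the identity. Also $\mathbf a=\mathbf 1$ and $Z=|\mathcal E|$.

In M-IGN, $\mathbf W_T$ has two columns and $\mathbf v=(1,-1)^\top$. In the other models, $\mathbf v$ is the readout matrix applied to $(1,-1)^\top$. All hidden dimensions, including those inside the first AllDeepSets step, are at most a fixed $h\ge3$. Row $u$ of $\mathbf W_1$ is the embedding $\mathbf w_u$ of node $u$.

Throughout, $c,C>0$ and all implied constants depend only on the model and on $h,L,D,R,M$. We use two properties that are immediate from the definitions.

- **(P1)** The entries of $\mathbf A_l$ and $\mathbf a$ lie in a fixed finite set of nonnegative numbers. Each row and column of $\mathbf A_l$ has at most $C$ nonzero entries, and $cN\le Z\le CN$.
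- **(P2)** The matrices $\mathbf A_l$ and the vector $\mathbf a$ respect relabeling and split into blocks over disjoint unions.

A *unit* is a row $i$ of $H^{(T)}$ with $a_i>0$. Its *receptive field* $\Gamma_i$ is the support of row $i$ of $\mathbf B=\mathbf A_T\cdots\mathbf A_1$. Let $q\ge2$ be the maximum of $|\Gamma_i|$ over all admissible hypergraphs.

For example, suppose $D\ge R(M-1)$. If $R=1$, then $q=M$ for all three models at every depth. For UniGCN, receptive fields are balls of radius $2L-1$, so

$$q=1+R(M-1)\sum_{j=0}^{2L-2}\big((R-1)(M-1)\big)^j .$$

### 3.3 Hypergraph classification

By homogeneity we take all spectral norms to be at most $1$ and the margin to be $\gamma=1/\kappa$, with $\kappa\ge2$. Let $\mathcal F$ be the resulting class. For a distribution $\mathcal D$ on $\mathcal A_N\times\{\pm1\}$, put

$$\mathcal L_{\mathcal D,\gamma}(f)=\Pr[\,y f(\mathcal G)\le\gamma\,],\qquad \mathcal L_{\mathcal D}=\mathcal L_{\mathcal D,0}.$$

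We write $\mathcal L_{S,\gamma}$ for the empirical margin loss on an i.i.d. sample $S$ of size $m\ge2$. We call $\mathcal D$ *nearly separable* if some $f\in\mathcal F$ has

$$\mathcal L_{\mathcal D,\gamma}(f)\le\varepsilon:=\tfrac1{100}e^{-N^2/\kappa^2}.$$

## 4 Limits of PAC-Bayes bounds for HyperGNNs

### 4.1 The analytical framework

A PAC-Bayes bound charges a posterior $Q$ a penalty governed by $\mathrm{KL}(Q\|P)/m$, where the prior $P$ does not depend on the sample. In our lower bounds, $P$ and $Q$ are distributions on the finite set of all classifiers $g:\mathcal A_N\to\{\pm1\}$. This covers distributions on weights, since passing to the induced classifier cannot increase the divergence.

**Definition 1.** A posterior $Q$ is *accurate* for $\mathcal D$ if $Q\{g:\mathcal L_{\mathcal D}(g)\le3/8\}\ge1/3$.

A posterior that is not accurate has mean error above $1/4$, so no valid bound can certify a smaller error for it. The perturbation condition in [1, 2] asks that, with probability $1/2$, no logit moves by $\gamma/4$ on any input. It therefore makes the posterior of every network with $\mathcal L_{\mathcal D,\gamma}(f)\le3/8$ accurate. A union bound over several priors, as in [1], amounts to using their mixture.

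### 4.2 A subsampling prior

Gaussian perturbation pays for the embedding of every node. A mean readout, however, can be estimated from the few receptive fields that lie inside a random set of nodes.

**Lemma 1.** *There are a prior $P$ on real-valued functions and posteriors $Q_f$, for $f\in\mathcal F$, such that*

$$\mathrm{KL}(Q_f\|P)\le C\mathcal K\ln(2+\kappa^2/N),\qquad \Pr_{\hat f\sim Q_f}\big[|\hat f(\mathcal G)-f(\mathcal G)|\ge\gamma/2\big]\le\tfrac18\quad\text{for all }\mathcal G\in\mathcal A_N.$$

*Proof sketch.* Keep each node with probability $p$ and reweight the units whose receptive fields survive. The variance is $O(p^{-q}N^{-2})$, so keeping $pN=O(\mathcal K)$ nodes suffices. ∎

**Theorem 1.** *For every $\mathcal D$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$\mathcal L_{\mathcal D}(f)\le\mathcal L_{S,\gamma}(f)+C\sqrt{\frac{\mathcal K\ln(2+\kappa^2/N)\ln m+\ln(1/\delta)}{m}}.$$

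**Remark 1.** Every $f\in\mathcal F$ has $|f|\le C/\sqrt N$ (Appendix B.1), so no input attains the margin once $N>C\kappa^2$. In the remaining range, $\mathcal K\le C\kappa^{2-2/q}$. Theorem 1 thus improves on $\kappa^2$ by a power.

### 4.3 A lower bound for every prior

Fix an admissible hypergraph $\mathcal G_0$ with $N_0$ nodes that has a receptive field $\Gamma$ of size $q$. Call the nodes of $\Gamma$ *positions* $1,\dots,q$. Let $n=\lfloor N/(N_0+q)\rfloor$, and name $2qn$ of the $N$ nodes by triples $(j,u,s)\in[q]\times[n]\times\{\pm1\}$. The other nodes are *fillers*.

For $\lambda\in(0,1/8]$ and $\theta\in\mathbb R^{[q]\times[n]}$, define $\mathcal D_\theta$ by the following procedure.

1. Draw a uniform label $y$, uniform permutations $\pi_1,\dots,\pi_q$ of $[n]$, and a standard Gaussian vector $\eta$, all independently. Put $\zeta=\lambda\theta+\eta$ and $\xi=\mathrm{sign}(\zeta)$.
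2. For each $i\in[n]$, put $b_i=y\prod_j\xi_{j,\pi_j(i)}$. Independently over $i$, draw signs $s_{i1},\dots,s_{iq}$ uniformly subject to $\prod_js_{ij}=b_i$.
3. Form $n$ disjoint copies of $\mathcal G_0$. Copy $i$ has node $(j,\pi_j(i),s_{ij})$ in position $j$ and fixed fillers elsewhere. Place every unused node in a singleton hyperedge.

All these hypergraphs are admissible and isomorphic. The label is carried only by which nodes are grouped together. Let $\mu$ be the standard Gaussian law of $\theta$.

**Lemma 2.** *There are constants $C_1,C,c$ with the following property. If $C\le N\le c\kappa^2$ and $\lambda^q=C_1\sqrt N/\min\{\kappa,N\}$, then $\lambda\le1/8$, and $\mathcal D_\theta$ is nearly separable with $\mu$-probability at least $3/4$.*

**Lemma 3.** *Let $\Lambda=n^{1-1/q}/(64\lambda^2)$. For every classifier $g$, the set $E_g=\{\theta:\mathcal L_{\mathcal D_\theta}(g)\le3/8\}$ has $\mu(E_g)\le e^{-\Lambda}$.*

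*Proof sketch.* For Lemma 2, the embeddings store the signs of $\theta$, and a unit that sees all $q$ positions detects their parity. For Lemma 3, an event of probability $e^{-\Lambda}$ can bias only a limited number of parities, and a random hypermatching is unlikely to contain them. ∎

With $\lambda$ as in Lemma 2, we have $\Lambda\asymp\mathcal K$.

**Theorem 2.** *Let $C\le N\le c\kappa^2$. For every prior $P$, there is a nearly separable $\mathcal D$ such that every posterior $Q$ that is accurate for $\mathcal D$ has*

$$\mathrm{KL}(Q\|P)\ge c\,\mathcal K.$$

**Remark 2.** If $\mathcal L_{\mathcal D,\gamma}(f)\le\varepsilon$, the classifier $\mathrm{sign}(\hat f)$ from Lemma 1 has mean error below $1/4$, so its law is accurate. Lemma 1 and Theorem 2 therefore match up to the factor $\ln(2+\kappa^2/N)$. For $N\asymp\kappa^2$ in this range, the optimal divergence is $\Theta(\kappa^{2-2/q})$.

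### 4.4 Priors that depend on the distribution

The PAC-Bayes theorem allows the prior to depend on $\mathcal D$. We grant this freedom and let the learner be any map $S\mapsto Q_S$.

**Theorem 3.** *Let $C\le N\le c\kappa^2$. For every $m$ and every learner, there is a nearly separable $\mathcal D$ such that every prior $P$ satisfies*

$$\Pr_{S\sim\mathcal D^m}\Big[\,Q_S\text{ is accurate for }\mathcal D\ \text{ and }\ \mathrm{KL}(Q_S\|P)<\frac{c\mathcal K}{m}-1\Big]\le12\,e^{-c\mathcal K/m}.$$

*Proof sketch.* The sample reveals $\theta$ only up to Gaussian noise, and each classifier succeeds only on an exponentially small set of $\theta$. Hypercontractivity shows that noise moves almost all mass out of such sets. The learner's output therefore remains hard to predict even when $\theta$ is known. ∎

**Remark 3.** When $m$ is a small enough multiple of $\sqrt{\mathcal K}$, with high probability either the posterior has error above $1/4$ or $\mathrm{KL}(Q_S\|P)\ge m$.

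### 4.5 A bound beyond PAC-Bayes

**Theorem 4.** *For every $\mathcal D$, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$\mathcal L_{\mathcal D}(f)\le\mathcal L_{S,\gamma}(f)+\Big(2+\frac{\kappa^2}{N}\Big)^{C}\sqrt{\frac{N^{1-1/\lceil q/2\rceil}\ln N}{m}}+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

*Proof sketch.* After rounding the embeddings, the network is a linear combination of counts of colored receptive fields. These counts are sparse polynomials of degree at most $q$, to which [15] applies. ∎

### 4.6 Discussion

Table 1 compares the results when $\kappa$ is a large constant times $\sqrt N$, so that $\varepsilon=e^{-\Omega(N)}$. The last column applies to all three models at every depth, with $D=R=1$ and $M=2$. There, minimizing the empirical margin loss learns every nearly separable distribution to error $1/10$ from $O(\log N)$ samples. No learner has a PAC-Bayes certificate of this at any subpolynomial sample size.

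**Table 1.** Samples needed to certify a small constant error.

| Method | General $q$ | $q=2$ |
|---|---|---|
| Bounds of [1] | $\tilde O(N)$ | $\tilde O(N)$ |
| Best PAC-Bayes bound, fixed prior | $\tilde\Theta(N^{1-1/q})$ | $\tilde\Theta(N^{1/2})$ |
| PAC-Bayes, distribution-dependent prior | $\Omega(N^{(1-1/q)/2})$ | $\Omega(N^{1/4})$ |
| Rademacher bound | $O(N^{1-1/\lceil q/2\rceil}\log N)$ | $O(\log N)$ |

## 5 Conclusion and Further Discussions

On a fixed node set, PAC-Bayes can lower the exponent of $\kappa$ in [1] from $2$ to $2-2/q$ and no further. Uniform convergence improves on this at the worst-case number of nodes.

**Scope.** We have not optimized the constants in $h,L,D,R,M$. T-MPHN, the fourth model of [1], is not covered, because its row normalization is not Lipschitz. Priors trained on held-out data are also outside our lower bounds.

**Future works.** We do not know whether Theorem 3 is tight. The exact sample complexity for $q\ge3$ is also open. The polynomial averages in Theorem 4 are closely tied to locally decodable codes [17], so this question may be difficult.

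# Appendix

## A Results used

**(F1) PAC-Bayes [18].** Fix a prior $P$ and a loss $\ell$ in $[0,1]$. With probability at least $1-\delta$, every $Q$ satisfies

$$\mathbb E_Q\ell_{\mathcal D}\le\mathbb E_Q\ell_S+\sqrt{\frac{\mathrm{KL}(Q\|P)+\ln(2m/\delta)}{2(m-1)}}.$$

**(F2) Gaussian hypercontractivity [19, Ch. 11].** A polynomial $F$ of degree $d$ in standard Gaussians has $\|F\|_r\le(r-1)^{d/2}\|F\|_2$ for $r\ge2$. If $X,Y$ are $\rho$-correlated standard Gaussian vectors with $\rho\in[0,1]$, and $F_1,F_2\ge0$, then $\mathbb E[F_1(X)F_2(Y)]\le\|F_1\|_{1+\rho}\|F_2\|_{1+\rho}$.

**(F3) Gaussian width [15, Theorem 1.1].** Let $p_1,\dots,p_m$ be multilinear polynomials in $N'$ variables with degree at most $q$ and coefficients in $\{0,1\}$. Suppose each variable occurs in at most one monomial of each $p_t$. For independent standard Gaussians $\eta_t$,

$$\mathbb E\max_{x\in\{0,1\}^{N'}}\sum_t\eta_tp_t(x)\le C_qN'\sqrt{m\,N'^{\,1-1/\lceil q/2\rceil}\ln N'}.$$

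**(F4) Rademacher bound [20].** Let a loss in $[0,1]$ be a $b$-Lipschitz function of $yf(\mathcal G)$. With probability at least $1-\delta$, its mean exceeds its empirical mean by at most $2b\mathfrak R_m+\sqrt{\ln(1/\delta)/(2m)}$, uniformly over the class. Here $\mathfrak R_m=\mathbb E\sup_f\frac1m\sum_t\sigma_tf(\mathcal G_t)$, with independent uniform signs $\sigma_t$.

## B Proofs

### B.1 Locality estimates

Write $f=Z^{-1}\sum_i\phi_i$, where $\phi_i=a_iH^{(T)}[i,:]\mathbf v$ depends on $\mathbf W_1$ only through the rows in $\Gamma_i$. Units with empty receptive fields contribute zero, and we discard them. By (P1), each node lies in at most $C$ receptive fields. So there are at most $CN$ units, and each receptive field meets at most $C$ others.

Consider parameters for which every $\mathbf W_l$ and $\mathbf v$ has Frobenius norm at most $\sqrt h$. This set contains the parameters of $\mathcal F$ and is closed under rounding entries toward zero. ReLU is $1$-Lipschitz and the row sums of each $\mathbf A_l$ are bounded. By induction over the layers, changing only $\mathbf W_1$ gives

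$$|\phi_i-\phi_i'|\le C\sum_{u\in\Gamma_i}\|\mathbf w_u-\mathbf w_u'\|,\qquad |f-f'|\le\frac CN\sum_u\|\mathbf w_u-\mathbf w'_u\|. \tag{1}$$

Taking $\mathbf W_1'=0$ shows that $\sum_i\phi_i^2\le C$ and $|f|\le C/\sqrt N$. All hidden rows have norm at most $C$. The same induction therefore shows that changing every parameter entry by at most $\tau$, within this set, changes $f$ by at most $C\tau$.

### B.2 Proof of Lemma 1

Pad the hidden dimensions to $h$. Round all parameter entries toward zero to multiples of $\tau=c/\kappa$. For small $c$, the rounded network $\tilde f=Z^{-1}\sum_i\tilde\phi_i$ is within $\gamma/4$ of $f$ on every input.

Let $p=\min\{1,C_2(\kappa/N)^{2/q}\}$, and let $U$ contain each node independently with probability $p$. Define $Q_f$ as the law of

$$\hat f(\mathcal G)=\frac1Z\sum_{i:\,\Gamma_i\subseteq U}p^{-|\Gamma_i|}\tilde\phi_i .$$

This estimator has mean $\tilde f(\mathcal G)$, and it is exact if $p=1$. Each term has variance at most $p^{-q}\tilde\phi_i^2$ and is independent of all but $C$ others. So if $p<1$ and $C_2$ is large,

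$$\mathrm{Var}\,\hat f(\mathcal G)\le Cp^{-q}N^{-2}\le\gamma^2/128.$$

Chebyshev's inequality gives $\Pr[|\hat f-\tilde f|\ge\gamma/4]\le1/8$, which is the second claim.

The function $\hat f$ is determined by $U$, the rounded rows in $U$, and the at most $C$ other rounded parameters. Define $P$ by drawing $U$ from the same law and drawing each required entry independently as $\tau j$, where $j\in\mathbb Z$ has probability proportional to $(1+j^2)^{-1}$. The squared entries of $\mathbf W_1$ have mean at most $1/N$. By data processing and Jensen's inequality,

$$\mathrm{KL}(Q_f\|P)\le pNh\ln\Big(C\big(1+\tfrac1{N\tau^2}\big)\Big)+C\ln\kappa .$$

We have $pN\le C\mathcal K$. The last term is absorbed, since $\mathcal K\ge\kappa$ when $N\ge\kappa$, and $\kappa^2/N\ge\kappa$ otherwise. ∎

### B.3 Proof of Theorem 1

Let $J$ be the least odd integer with $J\ge2\ln m$. Replace $P$ and $Q_f$ by the laws of the pointwise median of $J$ independent draws. The divergence grows by a factor of at most $J$. By Hoeffding's inequality, the failure probability in Lemma 1 falls to at most $e^{-J/4}\le m^{-1/2}$. For the loss $\ell=\mathbb 1[y\hat f(\mathcal G)\le\gamma/2]$, this gives

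$$\mathcal L_{\mathcal D}(f)\le\mathbb E_{Q_f}\ell_{\mathcal D}+m^{-1/2},\qquad \mathbb E_{Q_f}\ell_S\le\mathcal L_{S,\gamma}(f)+m^{-1/2}.$$

Apply (F1). ∎

### B.4 Proof of Lemma 2

**Detecting parity.** For $t_0\in(0,1)$ and $z\in\{0,1\}^{\mathcal V}$, define

$$F_{\mathcal G}(z)=\sum_ia_i\,\mathrm{ReLU}\Big(\sum_u\mathbf B[i,u](z_u-t_0)\Big).$$

By (P2), this is additive over disjoint unions. On $\mathcal G_0$, set $z=(1+e_j)/2$ in position $j$, where $e\in\{\pm1\}^q$, and set $z=0$ elsewhere.

A unit whose receptive field omits a position contributes nothing to the Fourier coefficient of $e_1\cdots e_q$. Every other unit has receptive field exactly $\Gamma$, by the maximality of $q$. Fix $t_0$ so close to $1$ that these units are active only at $e=(1,\dots,1)$. Each is then a positive multiple of $\prod_j(1+e_j)$. So the coefficient of $e_1\cdots e_q$ in $F_{\mathcal G_0}$ is a constant $\beta>0$.

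Let $\Phi(e)$ be $F_{\mathcal G_0}$ plus the contributions of $q$ singleton components with values $(1-e_j)/2$. Since $q\ge2$, its coefficient of $e_1\cdots e_q$ is also $\beta$.

**The network.** Let $x=\mathrm{sign}(\theta)$. Give node $(j,u,s)$ the value $z=(1+sx_{j,u})/2$. Put $z'=1-z$ if $j=1$ and $z'=z$ otherwise. Fillers get $z=z'=0$. Use the embeddings $(z,z',t_0)/\sqrt{3N}$, identity matrices in the middle layers, and

$$\mathbf W_T=\frac12\begin{pmatrix}1&0\\0&1\\-1&-1\end{pmatrix},\qquad\mathbf v=\begin{pmatrix}1\\-1\end{pmatrix}.$$

If $T=1$, multiply the embedding matrix and this last matrix together. All spectral norms are at most $1$, so this defines $f_\theta\in\mathcal F$ in each model. All values before the last layer are nonnegative, and hence

$$f_\theta(\mathcal G)=\frac{F_{\mathcal G}(z)-F_{\mathcal G}(z')}{2Z\sqrt{3N}}=\frac{\sum_{i=1}^nY_i}{2Z\sqrt{3N}}.$$

Here $Y_i=\Phi(e_{i1},e_{i2},\dots,e_{iq})-\Phi(-e_{i1},e_{i2},\dots,e_{iq})$ and $e_{ij}=s_{ij}x_{j,\pi_j(i)}$.

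**The margin.** Draw $\theta\sim\mu$ and then an example from $\mathcal D_\theta$. Given $(\theta,\eta,\pi,y)$, the vector $e_i$ is uniform subject to its product. Its Fourier characters of degrees $1,\dots,q-1$ therefore have mean zero. The constant terms in $Y_i$ cancel, so

$$\mathbb E[\,yY_i\mid\theta,\eta,\pi,y\,]=2\beta\prod_jx_{j,\pi_j(i)}\,\xi_{j,\pi_j(i)}.$$

Each factor $x\xi$ has mean $\frac2\pi\arctan\lambda\ge\lambda/2$. Given only $(\pi,y)$, the variables $yY_i$ use disjoint coordinates of $(\theta,\eta)$. They are thus independent, bounded by $C$, and have mean at least $2\beta(\lambda/2)^q$. For $N\ge C$ we have $n\ge cN$, and Hoeffding's inequality gives

$$\Pr\Big[y\sum_iY_i\le n\beta(\lambda/2)^q\Big]\le e^{-cn\lambda^{2q}}\le\exp\big(-c'C_1^2\max\{1,N^2/\kappa^2\}\big).$$

Outside this event, $yf_\theta(\mathcal G)\ge c\lambda^q/\sqrt N\ge cC_1/\kappa$. Choose $C_1$ so that the probability is at most $\varepsilon/4$ and $cC_1>1$. Markov's inequality then gives $\mathcal L_{\mathcal D_\theta,\gamma}(f_\theta)\le\varepsilon$ with $\mu$-probability at least $3/4$.

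Finally, $\lambda^q=C_1\max\{\sqrt N/\kappa,N^{-1/2}\}$. So $\lambda\le1/8$ when $C\le N\le c\kappa^2$, for suitable $C$ and $c$. ∎

### B.5 Proof of Lemma 3

Suppose that $E=E_g$ has $\mu(E)>e^{-\Lambda}$. Let $\psi(t)=\mathbb E\,\mathrm{sign}(\lambda t+\eta_0)$ for a standard Gaussian $\eta_0$. This function is odd, and $|\psi(t)|\le\lambda|t|$. For $A\subseteq[q]\times[n]$, define

$$\nu(A)=\mathbb E\Big[\prod_{u\in A}\psi(\theta_u)\,\Big|\,\theta\in E\Big],\qquad V_d=\sum_{|A|=d}\nu(A)^2.$$

**Step 1: accuracy forces biased parities.** Draw $\theta$ from $\mu$ conditioned on $E$, and then an example from $\mathcal D_\theta$. By the definition of $E$, we have $\mathbb E[yg(\mathcal G)]\ge1/4$.

Given $(\pi,b)$, the hypergraph is independent of $(\theta,y)$. Put $\bar g_\pi(b)=\mathbb E[g(\mathcal G)\mid\pi,b]$ and $o_\pi(b)=(\bar g_\pi(b)-\bar g_\pi(-b))/2$. The vector $b'=yb$ is independent of $y$ given $\pi$, so

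$$\mathbb E[yg(\mathcal G)\mid\pi]=\mathbb E[o_\pi(b')\mid\pi].$$

For $I\subseteq[n]$, the conditional mean of $\prod_{i\in I}b'_i$ is $\nu(\pi(I))$, where $\pi(I)=\{(j,\pi_j(i)):j\in[q],\,i\in I\}$. The function $o_\pi$ is bounded by $1$ and has no constant Fourier term. By Parseval and Cauchy–Schwarz,

$$\mathbb E[yg(\mathcal G)\mid\pi]^2\le\sum_{I\ne\emptyset}\nu(\pi(I))^2.$$

For $|I|=k$, the set $\pi(I)$ is uniform over $\binom nk^q$ sets of size $qk$. Averaging over $\pi$ yields

$$\frac1{16}\le\sum_{k=1}^n\binom nk^{1-q}V_{qk}. \tag{2}$$

**Step 2: few parities are biased.** Let $F(z)=\sum_{|A|=d}\nu(A)\prod_{u\in A}z_u$, and apply $\psi$ coordinatewise. For $r\ge2$, Hölder's inequality gives

$$V_d=\mathbb E[F(\psi(\theta))\mid\theta\in E]\le e^{\Lambda/r}\,\|F(\psi(\theta))\|_{L^r(\mu)}.$$

Given $\theta\sim\mu$, draw independent signs $\sigma_u$ with means $\psi(\theta_u)/(\lambda\theta_u)$. These means depend only on $|\theta_u|$, so $\theta'=(\sigma_u\theta_u)_u$ is again standard Gaussian. By multilinearity, $F(\psi(\theta))=\mathbb E[F(\lambda\theta')\mid\theta]$. Jensen's inequality and (F2) give

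$$\|F(\psi(\theta))\|_r\le\lambda^d(r-1)^{d/2}\sqrt{V_d}.$$

Thus $V_d\le e^{2\Lambda/r}(\lambda^2(r-1))^d$. Take $d=qk$ and $r=2+\Lambda/k$. Then $2\Lambda/r\le2k\le d$, and so

$$V_{qk}\le\big(e\lambda^2(1+\Lambda/k)\big)^{qk}.$$

**Step 3: summation.** We have $\binom nk\ge(n/k)^k$. For $1\le k\le n$, the assumption $\lambda\le1/8$ gives

$$\Big(\frac kn\Big)^{1-1/q}e\lambda^2\Big(1+\frac\Lambda k\Big)\le e\Big(\lambda^2+\frac{\lambda^2\Lambda}{n^{1-1/q}}\Big)\le\frac e{32}<\frac1{10}.$$

The right side of (2) is therefore at most $\sum_{k\ge1}10^{-qk}\le1/99$, a contradiction. ∎

### B.6 Proof of Theorem 2

Take $\lambda$ from Lemma 2, and let $\mathcal H_\theta=\{g:\theta\in E_g\}$. By Lemma 3, $\mathbb E_\mu P(\mathcal H_\theta)\le e^{-\Lambda}$. So $P(\mathcal H_\theta)\le2e^{-\Lambda}$ with $\mu$-probability at least $1/2$. By Lemma 2, some such $\theta$ also makes $\mathcal D_\theta$ nearly separable.

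An accurate posterior has $Q(\mathcal H_\theta)\ge1/3$. Data processing applied to the indicator of $\mathcal H_\theta$ gives

$$\mathrm{KL}(Q\|P)\ge Q(\mathcal H_\theta)\ln\frac1{P(\mathcal H_\theta)}-\ln2\ge\frac\Lambda3-1.$$

This is at least $c\mathcal K$, since $\Lambda\asymp\mathcal K$ and $\Lambda\ge\sqrt n$ is large. ∎

### B.7 Proof of Theorem 3

Take $\lambda$ from Lemma 2, and put $\Lambda_m=\Lambda/(1+m\lambda^2)\ge c\mathcal K/m$. Call $S$ a *success* for $(\theta,P)$ if $Q_S$ is accurate for $\mathcal D_\theta$ and $\mathrm{KL}(Q_S\|P)<\Lambda_m/24-1$.

Let $P_\theta$ maximize the probability of success under $\mathcal D_\theta^m$. There are finitely many samples and the inequality is strict, so the maximum is attained by a prior with positive rational masses. Choosing the first maximizer in a fixed enumeration makes $P_\theta$ measurable in $\theta$.

**Step 1: a sufficient statistic.** Draw $\theta\sim\mu$ and $S\sim\mathcal D_\theta^m$. Let $\zeta^{(1)},\dots,\zeta^{(m)}$ be the vectors used to generate $S$, and put

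$$X=\frac{\sum_t\zeta^{(t)}}{\sqrt{m^2\lambda^2+m}}.$$

Then $X$ and $\theta$ are $\rho$-correlated standard Gaussians with $1-\rho^2=1/(1+m\lambda^2)$. The deviations of the $\zeta^{(t)}$ from their mean are independent of $(X,\theta)$. Hence $S$ is independent of $\theta$ given $X$. Write $u_g(X)=\mathbb E[Q_S(g)\mid X]$.

**Step 2: accurate classifiers are hard to predict.** Let $k=\Lambda_m/4$ and $\alpha=1/(1+\rho)$, so that $1-\alpha=\rho\alpha$. Define

$$\Xi=\sum_gQ_S(g)\,\mathbb 1[\theta\in E_g]\,\mathbb 1\big[Q_S(g)\le e^kP_\theta(g)\big].$$

Each summand is at most $Q_S(g)^\alpha\,(e^kP_\theta(g))^{\rho\alpha}\,\mathbb 1[\theta\in E_g]$. By Step 1 and Jensen's inequality, $\mathbb E[Q_S(g)^\alpha\mid X,\theta]\le u_g(X)^\alpha$. The second part of (F2) now gives

$$\mathbb E\,\Xi\le e^{k\rho\alpha}\sum_g(\mathbb Eu_g)^\alpha\,\Big(\mathbb E\big[P_\theta(g)^\rho\,\mathbb 1[\theta\in E_g]\big]\Big)^\alpha.$$

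By Hölder's inequality and Lemma 3, the inner expectation is at most $(\mathbb EP_\theta(g))^\rho\,e^{-(1-\rho)\Lambda}$. Both $\mathbb Eu_g$ and $\mathbb EP_\theta(g)$ sum to $1$ over $g$, so $\sum_g(\mathbb Eu_g)^\alpha(\mathbb EP_\theta(g))^{1-\alpha}\le1$. Since $(1-\rho)\Lambda\ge\Lambda_m/2$ and $\alpha\ge1/2$,

$$\mathbb E\,\Xi\le e^{\alpha(\rho k-(1-\rho)\Lambda)}\le e^{-\Lambda_m/8}.$$

**Step 3: a success makes $\Xi$ large.** For all $Q$ and $P$, the negative part of $\ln(Q/P)$ has $Q$-mean at most $\mathbb E_Q[P/Q]\le1$. Hence

$$Q\{\ln(Q/P)>k\}\le\frac{\mathrm{KL}(Q\|P)+1}{k}.$$

On a success for $(\theta,P_\theta)$, the right side is below $1/6$, so $\Xi\ge1/3-1/6=1/6$. The joint probability of success is therefore at most $6e^{-\Lambda_m/8}$.

With $\mu$-probability at least $1/2$, the conditional probability of success is at most $12e^{-\Lambda_m/8}$. By Lemma 2, some such $\theta$ makes $\mathcal D_\theta$ nearly separable. By the choice of $P_\theta$, the bound then holds for every prior. ∎

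### B.8 Proof of Theorem 4

**Step 1: rounding.** Set to zero every embedding of norm greater than $b=C_3\kappa/N$. The norms removed sum to at most $h/b$. Round the remaining entries of $\mathbf W_1$ toward zero to multiples of $c/\kappa$. By (1), for large $C_3$ and small $c$, the resulting network $\tilde f$ is within $\gamma/4$ of $f$ on every input. Its embeddings lie in a fixed set $\Sigma$ of vectors of norm at most $b$, with $|\Sigma|\le C(1+\kappa^2/N)^h$.

**Step 2: counting patterns.** Order each receptive field as $u_1(i),u_2(i),\dots$. By (P1), the weighted computation graph below a unit, with these ordered inputs, has one of at most $C$ isomorphism types. Each receptive field meets at most $C$ others. So we can refine the types by a greedy coloring, keeping their number bounded, until units of one type in one hypergraph have disjoint receptive fields.

For a type $\omega$ with $d\le q$ inputs, define a polynomial in $qN$ variables by

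$$p_{\mathcal G,\omega}(x)=\sum_{i\text{ of type }\omega}\ \prod_{j=1}^dx_{j,u_j(i)}.$$

All units of type $\omega$ compute the same function $\phi_\omega$ of their ordered embeddings, and $|\phi_\omega|\le Cb$ on $\Sigma^d$ by (1). Therefore

$$\tilde f(\mathcal G)=\frac1{Z(\mathcal G)}\sum_\omega\sum_{\mathbf s\in\Sigma^d}\phi_\omega(\mathbf s)\,p_{\mathcal G,\omega}(x^{\mathbf s}),\qquad x^{\mathbf s}_{j,u}=\mathbb 1[\tilde{\mathbf w}_u=\mathbf s_j].$$

Neither $\phi_\omega(\mathbf s)$ nor $x^{\mathbf s}$ depends on $\mathcal G$.

**Step 3: the Rademacher average.** The contraction principle lets us replace each factor $1/Z(\mathcal G_t)$ by $C/N$. For the class of rounded networks, this gives

$$\mathfrak R_m\le\frac{Cb\,|\Sigma|^q}{Nm}\sum_\omega\mathbb E\max_{x\in\{0,1\}^{qN}}\Big|\sum_t\sigma_t\,p_{\mathcal G_t,\omega}(x)\Big|.$$

Replacing the signs by Gaussians costs a factor $\sqrt{\pi/2}$. Removing the absolute value costs a factor $2$, because the polynomials vanish at $0$. By (F3),

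$$\mathfrak R_m\le Cb\,|\Sigma|^q\sqrt{N^{1-1/\lceil q/2\rceil}\ln N/m}.$$

Apply (F4) to the ramp loss that equals $1$ for $y\tilde f\le\gamma/4$ and $0$ for $y\tilde f\ge3\gamma/4$. It is $2\kappa$-Lipschitz and lies between $\mathbb 1[yf\le0]$ and $\mathbb 1[yf\le\gamma]$. Since $C\kappa b\,|\Sigma|^q\le(2+\kappa^2/N)^{C'}$, the theorem follows. ∎
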